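# Flatness and Non-Flatness Results for $N$-Link Horizontal Planar Manipulators with One Unactuated Joint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which $N$-link horizontal planar manipulators with one unactuated joint are differentially flat. Masses, lengths and moments of inertia are arbitrary positive numbers, and each center of mass lies on its link, away from the joint that carries the link. Flatness is understood locally, and flat outputs may depend on any number of derivatives. If joint $k$ is unactuated, the manipulator is flat if and only if $k\ge3$, or $k=2$ and $N\ge4$. In these cases flat outputs are constructed near generic motions. The main case is the three-link arm with an unactuated middle joint. It is controllable and passes the ruled manifold test, but it has no smooth flat output of any order, for any admissible parameters.

## I. Introduction

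The controllability of a horizontal arm with one unactuated joint depends on the position of that joint. Kobayashi and Yoshikawa [1] proved that the arm is controllable exactly when its base is actuated. For $N\ge3$, Chen and Goodwine [2] found the same dichotomy for accessibility from almost every state and for small-time local controllability from a subset of equilibria. Their result treats all positions $k\ge2$ alike.

We ask whether these positions are also alike for motion planning. Bullo and Lynch [3] plan rest-to-rest motions of three-link arms along decoupling vector fields. Differential flatness [4] gives more, since it expresses general motions through freely chosen functions of time. For which positions of the unactuated joint is the arm flat?

Several special cases are understood. If the last joint is unactuated and $N\ge3$, the center of percussion of the last link leads to a flat output [5]. Arms can also be made flat by balancing their links [6], [7]. Rathinam and Murray [8] give a test for flat outputs that depend only on the configuration. When the base is unactuated, the motions with a fixed angular momentum are studied in [9]. We have not found a treatment of an intermediate unactuated joint with general masses and unrestricted flat outputs.

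Negative results are harder, because flat outputs may need derivatives of the inputs [10], and all orders must be excluded. The classical obstruction is the ruled manifold criterion [11], [12], [13], which the three-link arm passes. For ruled systems of small dimension, Avanessoff and Pomet [14] exclude parameterizations of low order. Clelland and Hu [15] describe two-input linearization through successive prolongations, a viewpoint also used here.

This paper settles every pair $(N,k)$. Section II gives the tools and the model. Section III treats two links, and Section IV contains the main results. The longer auxiliary proofs are in the Appendix.

## II. Introduction to Differential Flatness

Consider a smooth system
$$\dot{\mathbf x}=f(\mathbf x,\mathbf u),\qquad \mathbf u\in\mathbb R^m,\qquad \operatorname{rank}\partial f/\partial\mathbf u=m .$$
It is *flat* if, on some nonempty open set of jets, there are $m$ smooth functions $\mathbf y$ of $\mathbf x,\mathbf u$ and finitely many derivatives of $\mathbf u$, such that $\mathbf x,\mathbf u$ are smooth functions of $\mathbf y$ and finitely many of its derivatives. The derivatives of $\mathbf y$ are then independent and serve as coordinates [4]. In particular, a flat system has no nonconstant conserved quantity.

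The *velocity set* at $\mathbf x$ is the image of $f(\mathbf x,\cdot)$.

**Theorem 1 (from [11], [12]).** *Where a system is flat, its velocity sets are ruled: every point lies on a line segment contained in the set.*

We need a finer test. Suppose a system has four states and two inputs, and its velocity sets are hyperbolic paraboloids. Choose one of the two rulings, and a function $\omega$ that labels its lines. Adding $\omega$ to the state gives a control-affine system $\Sigma_\omega$ with five states, whose input plane contains $\partial_\omega$.

Let $Y$ be a vector field in this plane that is not parallel to $\partial_\omega$. The *quotient by $Y$* is the system whose states are four independent first integrals of $Y$. Each velocity plane of $\Sigma_\omega$ projects to a line, so the velocity sets of the quotient are ruled. We call the quotient *doubly ruled* if these sets are surfaces carrying a second ruling, transverse to the first.

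**Theorem 2.** *If such a four-state system is flat, then for one of its rulings there is a smooth field $Y$ whose quotient is doubly ruled on some open set.*

The proof is in Appendix C.

We now fix the model. Link $i$ has mass $m_i>0$, central moment of inertia $I_i>0$ and length $l_i>0$. Its center of mass lies on the link at distance $l_{c_i}\in(0,l_i]$ from joint $i$. Let $\theta_i$ be its absolute angle, $q_i=\theta_i-\theta_{i-1}$ its joint angle (with $\theta_0=0$), and $e_i=(\cos\theta_i,\sin\theta_i)$. Define
$$d_i=m_il_{c_i}+l_i\sum_{j>i}m_j,\qquad a_{ii}=I_i+m_il_{c_i}^2+l_i^2\sum_{j>i}m_j,\qquad a_{ij}=a_{ji}=l_id_j\quad(i<j).$$
If joint $k$ is unactuated, put
$$r=\sum_{i<k}l_ie_i,\qquad z=\sum_{j\ge k}d_je_j,\qquad L=\sum_{i,j\ge k}a_{ij}\cos(\theta_i-\theta_j)\dot\theta_j .$$
By Appendix A, the motions of the arm are exactly the solutions of
$$\dot L+z\times\ddot r=0,\tag{1}$$
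or equivalently of
$$p=L+z\times\dot r,\qquad \dot p=\dot z\times\dot r.\tag{2}$$
The torques are functions of $\theta,\dot\theta,\ddot\theta$. Hence the arm is flat exactly when (2), with state $(\theta,p)$, is flat.

## III. Two-Link Model

These cases follow from known arguments and are included for completeness. See also [16].

### A. Pendubot Configuration

**Theorem 3.** *The two-link arm with $k=2$ is not flat.*

*Proof.* Equation (2) reads
$$p=a_{12}\cos q_2\,\dot\theta_1+a_{22}\dot\theta_2,\qquad \dot p=-a_{12}\sin q_2\,\dot\theta_1\dot\theta_2 .$$
On the dense set $\sin2q_2\neq0$, the velocity set is a parabola. Theorem 1 applies. ∎

### B. Acrobot Configuration

If $k=1$, then $r=0$ and $p$ is conserved, so the arm is not flat. This holds for every $N$.

## IV. Three-Link to $N$-Link Model

### A. Three-link Analysis

The configurations are numbered as in [2].

#### 1) Configuration 1: the third joint is unactuated

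This arm is flat [5]. By (1), the point $\mathbf y=r+(a_{33}/d_3)e_3$ satisfies $e_3\times\ddot{\mathbf y}=0$. So it determines $\theta_3$, then $r$, and then $\theta_1,\theta_2$, locally near generic motions.

#### 2) Configuration 2: the second joint is unactuated

Write
$$A=a_{22},\quad B=a_{33},\quad C=a_{23},\quad P=a_{12},\quad Q=a_{13}.$$
These constants are positive, and $AB>C^2$. Call the arm *symmetric* if $A=B$ and $P=Q$. Put $\delta=\theta_3-\theta_2$, $\varphi_i=\theta_i-\theta_1$, and
$$X=P\cos\varphi_2+Q\cos\varphi_3,\qquad J=A+B+2C\cos\delta>0,$$
$$\Delta=(A+C\cos\delta)Q\sin\varphi_3-(B+C\cos\delta)P\sin\varphi_2 .$$
Define $\psi$ by $d\psi=d\theta_2+(B+C\cos\delta)\,d\delta/J$. Then (2) becomes
$$p=\alpha(\dot\theta),\qquad \dot p=\beta_1(\dot\theta)\,\beta_2(\dot\theta),\tag{3}$$
where
$$\alpha=X\,d\theta_1+J\,d\psi,\qquad \beta_1=d\theta_1,\qquad \beta_2=-P\sin\varphi_2\,d\theta_2-Q\sin\varphi_3\,d\theta_3 .$$
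These forms are independent where $\Delta\ne0$. There the velocity sets are hyperbolic paraboloids, with rulings $\beta_i(\dot\theta)=\text{const}$. Thus Theorem 1 gives no obstruction.

**Theorem 4.** *The three-link arm with configuration 2 is not flat, for any parameters allowed in Section II.*

We exclude every field $Y$ in Theorem 2 by means of the next lemma, which is proved in Appendix B.

**Lemma 5.** *In coordinates $(s_1,s_2,\tau)$, let $\alpha,\beta$ be independent analytic one-forms that annihilate $\partial_\tau$. With $'=\partial/\partial\tau$, assume*
$$\alpha'=(\kappa+1)\beta,\qquad \beta'=b\,\alpha,\qquad \kappa'\not\equiv0 .\tag{4}$$
*Write $v=\dot s$, and consider the system with state $(s,\tau,p,\omega)$ given by*
$$\alpha(v)=p,\qquad\beta(v)=\omega,\qquad \dot p=\omega\dot\tau+f_0(s,\tau,p,\omega).\tag{5}$$
*Suppose its quotient by a smooth field $Y=\partial_\tau+\omega\partial_p+\mu\partial_\omega$ is doubly ruled. Then the following hold on some open set with $\omega\ne0$.*

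*(a) Along each integral curve of $Y$, the vector $v$ moves on a line, $v=v_0+\sigma(\tau)w$. The ratio of two independent solutions of $\phi''=\mu_\omega\phi'+\mu_p\phi$ is a Möbius function of $\sigma$.*

*(b) If $b\equiv0$, the direction of $w$ depends only on $s$.*

*(c) If $b\not\equiv0$, then*
$$3\kappa c=\tfrac12(1-\kappa^2)y_0^2+(\kappa+1)\gamma y_0+\gamma'-\tfrac12\gamma^2+(2-\kappa)b,\tag{6}$$
*where*
$$\gamma=\frac{\kappa'}\kappa,\qquad c=\frac b{2\kappa+1},\qquad y_0=-\frac{c'}{(3\kappa+2)c}.$$

*Proof of Theorem 4.* Suppose the arm is flat, and let ruling $i$ be the one given by Theorem 2. Take a field $g=\partial_\tau$ spanning $\ker\alpha\cap\ker\beta_i$. Then $\Sigma_\omega$ has the form (5), with $\beta=\beta_{3-i}(g)\beta_i$.

In general $\beta'=b_1\alpha+b_2\beta$. Replacing $g$ by $\lambda g$, where $g(\lambda)=-b_2\lambda$, gives $\beta'=b\alpha$ with $b=\lambda^2b_1$. This normalization changes neither $\kappa$ nor conclusions (a) and (b).

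For a symmetric arm we use the coordinates $\theta_1$, $\psi=(\theta_2+\theta_3)/2$ and $Z=2P\cos(\delta/2)$. With $\varphi=\psi-\theta_1$,
$$X=Z\cos\varphi,\qquad J=J_0+J_1Z^2,\qquad \beta_2=\cos\varphi\,dZ-Z\sin\varphi\,d\psi,\tag{7}$$
where $J_0=2(A-C)>0$ and $J_1=C/P^2$. These formulas are analytic for all real $Z$, so analytic identities extend beyond the physical range of $Z$.

**Case 1: the first ruling.** Here $s=(\theta_1,\psi)$. A prime denotes $\partial_\delta$, or $\partial_Z$ for a symmetric arm. Dividing $p$ by $X$ replaces $\alpha$ and $\beta$ by
$$d\theta_1+\frac JX\,d\psi,\qquad -\frac{JX'}{X^2}\,d\psi .$$
So the first two equations of (4) hold after normalization, with $b=0$ and $\kappa=-XJ'/(JX')$.

Call a point of a curve $s=\text{const}$ a *turning point* if $J'=0$ and $X'\neq0$. For a symmetric arm, $Z=0$ is a turning point when $\cos\varphi\neq0$.

For a nonsymmetric arm, we claim that a generic curve has two turning points at which the covectors $(X,J)$ are independent. Note that $X=l_1z\cdot e_1$. At $\delta=0$ and $\delta=\pi$ we have $J'=0$, and $Jl_1|z'|$ equals, respectively,
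$$|Q(A+C)-P(B+C)|,\qquad |Q(A-C)+P(B-C)| .$$
If both vanished, then $QA=PC$ and $QC=PB$, contradicting $AB>C^2$. If $P\ne Q$, then $z$ never vanishes. If $P=Q$ and $A\ne B$, then $z$ and $z'$ are nonzero at $\delta=0$. In either case $z,z'\ne0$ at some $\delta_0\in\{0,\pi\}$.

Increasing $\delta$ by $2\pi$ at fixed $\psi$ rotates $z$ by
$$-\int_0^{2\pi}\frac{B+C\cos\delta}{J}\,d\delta=-\pi+\frac{\pi(A-B)}{\sqrt{(A-B)^2+4(AB-C^2)}}\in(-2\pi,0).$$
Hence, for all but finitely many $\theta_1$, the points $\delta_0$ and $\delta_0+2\pi$ are turning points with the same $J$ and different $X$. This proves the claim.

For all arms, $\kappa$ vanishes at turning points but not identically. So $\kappa'\not\equiv0$, and Lemma 5 applies. Along $Y$ we have $(Xv_1+Jv_2)'=X'v_1$, that is,
$$v'=\sigma'w,\qquad (Xw_1+Jw_2)\,\sigma'=-J'v_2 .\tag{8}$$
By (b), this is a linear equation for $v$, so it is its own variational equation. One solution is $(1,0)$, and the given curve is another, with $v_2\neq0$. By (a), the ratio of
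$$\phi_1=Xv_1+Jv_2\qquad\text{and}\qquad\phi_2=X$$
is a Möbius function of $\sigma$.

Suppose $Xw_1+Jw_2\ne0$ at some turning point. Continue (8) analytically to that point, making small complex detours around the zeros of $Xw_1+Jw_2$. The function $v_2$ solves a scalar linear homogeneous equation, so it stays nonzero. At the turning point,
$$\sigma'=0,\qquad \phi_1'\phi_2-\phi_1\phi_2'=-JX'v_2\ne0 .$$
This contradicts the Möbius relation.

By the claim, only a symmetric arm with $w_2=0$ remains. Then $v_2$ is constant, $\sigma$ is affine in $Z$, and
$$\frac{\phi_1}{\phi_2}=\text{const}+\frac{v_2}{\cos\varphi}\Big(\frac{J_0}Z-J_1Z\Big).$$
This is not a Möbius function of $Z$.

**Case 2: the second ruling.** Take
$$g=\partial_{\theta_1}-\frac X\Delta\big(Q\sin\varphi_3\,\partial_{\theta_2}-P\sin\varphi_2\,\partial_{\theta_3}\big),\qquad\beta=\beta_2 .$$
Direct differentiation gives
$$d\alpha=\beta_2\wedge d\theta_1+2C\sin\delta\,d\theta_2\wedge d\theta_3,\qquad \beta_2\wedge d\beta_2=-PQ\sin\delta\,d\theta_1\wedge d\theta_2\wedge d\theta_3 .$$
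Therefore $\alpha'=\iota_gd\alpha=(\kappa+1)\beta$ with
$$\kappa=\frac{2CX\sin\delta}{\Delta}-2,$$
and $b_1\ne0$ wherever $\beta_2\wedge d\beta_2\ne0$.

We claim that $g(\kappa)\not\equiv0$, and that there is a point near which $g,\kappa,b_1,b_2$ are analytic and at which
$$2\kappa+1=0,\qquad d\kappa\ne0,\qquad b_1\ne0.\tag{9}$$

For fixed $\theta_2,\theta_3$, both $X$ and $\Delta$ are linear forms in $(\cos\theta_1,\sin\theta_1)$. Up to sign, their determinant is
$$AQ^2-BP^2+\big[C(Q^2-P^2)+PQ(A-B)\big]\cos\delta .$$
If this vanishes identically, then $A=tP^2$ and $B=tQ^2$ for some $t$, and $(Q^2-P^2)(C-tPQ)=0$. Since $AB>C^2$, the arm is symmetric.

So for a nonsymmetric arm and generic $\delta$, the function $\kappa$ is a nonconstant Möbius function of $\tan\theta_1$. It takes the value $-1/2$ with nonzero derivative, which gives (9). Where $X=0$ we have $g=\partial_{\theta_1}$, and thus $g(\kappa)\ne0$.

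For a symmetric arm, (7) gives
$$\kappa=\frac{2J_1Z^2}{J}-2,\qquad g(Z)=-\frac{Z^2\sin\varphi}{J},\qquad \beta_2\wedge d\beta_2=\pm Z\,d\theta_1\wedge d\psi\wedge dZ .$$
Thus $g(\kappa)\not\equiv0$, and (9) holds where $J_1Z^2=3J_0$ and $\cos\varphi\ne0$. This proves the claim.

Lemma 5(c) now gives (6) for the normalized field $\lambda g$. Dividing by $\lambda^2$ gives the same identity for $g$, with $b=b_1$, and with $c'$ and $\gamma'$ replaced by $g(c)-2b_2c$ and $g(\gamma)-b_2\gamma$. This is an identity between globally defined meromorphic functions. It therefore holds near the point (9).

Put $\epsilon=2\kappa+1$. Near that point $\gamma$ is analytic, the left side of (6) has a simple pole along $\epsilon=0$, and
$$y_0=\frac{g(\epsilon)}{(3\kappa+2)\epsilon}+\text{an analytic function}.$$
If $g(\epsilon)$ vanishes identically on $\epsilon=0$, the right side of (6) is analytic. Otherwise it has a double pole, because $1-\kappa^2=3/4$ there. Both alternatives are contradictions. ∎

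#### 3) Configuration 3: the first joint is unactuated

This arm is not flat, by Section III-B.

### B. $N$-link Analysis

**Theorem 6.** *Consider an arm with $N\ge2$ links and parameters as in Section II, in which only joint $k$ is unactuated. It is flat if and only if $k\ge3$, or $k=2$ and $N\ge4$. In these cases analytic flat outputs exist locally on a dense open set of jets.*

*Proof.* The negative cases are covered by Section III and Theorem 4. For the others, write $z=\rho e$ with $e=(\cos\varphi,\sin\varphi)$, on the dense set $\rho>0$.

**Case 1: $k\ge3$.** Where $\sin q_2\ne0$, we may use $r$ as a coordinate in place of $(\theta_1,\theta_2)$. Once $\theta_3,\dots,\theta_N$ are prescribed, equation (1) is linear in $r$. We apply, with explicit formulas, the principle that controllable time-varying linear systems are flat [17].

Put $r=r_1e+r_2e^\perp$, $\Omega=\dot\varphi$, $f=-\dot L/\rho$ and $w=\dot r_2+2\Omega r_1$. Then (1) becomes
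$$\dot r_2=w-2\Omega r_1,\qquad \dot w=f+\Omega^2r_2+\dot\Omega r_1 .$$
Define
$$y=2\Omega w+\dot\Omega r_2 .$$
The terms in $r_1$ cancel on differentiation, leaving
$$\dot y=3\dot\Omega w+(\ddot\Omega+2\Omega^3)r_2+2\Omega f .$$
Both $\Omega$ and $f$ are determined by $\theta_k,\dots,\theta_N$ and their derivatives. Suppose
$$\Omega\ne0,\qquad 2\Omega\ddot\Omega-3\dot\Omega^2+4\Omega^4\ne0 .$$
Then $y,\dot y$ determine $w,r_2$, and hence also $r_1=(w-\dot r_2)/(2\Omega)$. The inequalities hold generically, because $\theta_k,\dots,\theta_N$ can be perturbed freely and (1) then solved for $r$. Thus $(\theta_3,\dots,\theta_N,y)$ is a flat output.

**Case 2: $k=2$ and $N\ge4$.** Let $q=(q_3,\dots,q_N)$. Then $\rho=\rho(q)$, and for some one-form $\mathcal A$ in $q$,
$$L=J(q)\dot\varphi+\mathcal A(\dot q),\qquad J=\sum_{i,j\ge2}a_{ij}\cos(\theta_i-\theta_j).$$
We take $\theta_1,L,q_5,\dots,q_N$ as outputs and construct one more.

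Where $\dot\theta_1\ne0$, these outputs determine $\vartheta=\arg\ddot r$ and $\lambda=\dot L/|\ddot r|$. Equation (1) says $\rho\sin(\varphi-\vartheta)=\lambda$. So generically $\varphi=\vartheta+\arcsin(\lambda/\rho)$, on a suitable branch.

From now on $d$ acts only on $(q_3,q_4)$. Substituting for $\varphi$ in $L$ leaves the single equation
$$\varpi(\dot q_3,\dot q_4)=L-J\dot\vartheta+E,\qquad \varpi=\mathcal A|_{(q_3,q_4)}+J\,d\arcsin(\lambda/\rho),\tag{10}$$
where $E$ depends only on $q,\lambda,\dot\lambda,\dot q_5,\dots,\dot q_N$.

The function $J-(l_2/d_2)\rho^2$ does not depend on $q_3$. Its dependence on $q_4$ is through the term
$$2\Big(l_3-\frac{l_2d_3}{d_2}\Big)\,e_3\cdot\sum_{j\ge4}d_je_j .$$
The coefficient is nonzero, because $d_2/l_2>\sum_{j\ge3}m_j\ge d_3/l_3$. Since $\rho$ does depend on $q_3$, we get $dJ\wedge d\rho\not\equiv0$. Hence $dJ\wedge\varpi\ne0$ for generic $(q,\lambda)$.

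As for affine systems with one input fewer than states [18], we take a first integral. A nonvanishing one-form in two variables has a local integrating factor, so $\nu\varpi=dy$ for analytic functions $y(q,\lambda)$ and $\nu(q,\lambda)\ne0$. Then (10) becomes
$$\dot y=\nu(L-J\dot\vartheta)+\tilde E,$$
where $\tilde E$ has the same arguments as $E$. The Jacobian of $(y,\dot y)$ with respect to $(q_3,q_4)$ is
$$L\,dy\wedge d\nu-\dot\vartheta\,dy\wedge d(\nu J)+dy\wedge d\tilde E .$$
The coefficients of $L$ and $\dot\vartheta$ cannot both vanish, since $dy\wedge dJ\neq0$.

Equation (10) remains solvable when the functions $\theta_1$ and $L$ are perturbed. Also, $\dot\vartheta$ depends nontrivially on $\dddot\theta_1$, while $\lambda,\dot\lambda$ can be set through $\dot L,\ddot L$. So $L$ and $\dot\vartheta$ can be varied with the other arguments fixed, and the Jacobian is generically nonzero. We recover $q_3,q_4$ and then $\varphi$. Thus $(\theta_1,L,y,q_5,\dots,q_N)$ is a flat output. ∎

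**Remark.** These outputs are singular at rest. This cannot be avoided, because the linearization at an equilibrium is not controllable [2].

## V. Conclusions

Flatness separates actuator configurations that the controllability results of [1], [2] treat alike. With an actuated base and the stated mass distribution, every arm with one unactuated joint and at least four links is flat near generic motions. A three-link arm is flat only when its unactuated joint is the last one. When it is the middle one, no admissible choice of parameters makes the arm flat, but adding an actuated fourth link always does.

## VI. Appendix

### A. Model details

The kinetic energy is $\frac12\sum a_{ij}\cos(\theta_i-\theta_j)\dot\theta_i\dot\theta_j$. It is positive definite, which gives $a_{22}a_{33}>a_{23}^2$.

The terms coupling a link $i<k$ to a link $j\ge k$ sum to $\dot r\cdot\dot z$. Varying $q_k$ rotates links $k,\dots,N$ together and changes only these terms. So the momentum conjugate to $q_k$ is $L+z\times\dot r$, and the $q_k$-derivative of the energy is $\dot z\times\dot r$. This gives (2), and hence (1). The other Lagrange equations determine the torques.

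On $p=0$, the quadratic form $\dot z\times\dot r$ is a multiple of the form $(P_{ab})$ computed in [2].

### B. Proof of Lemma 5

Here a prime denotes the derivative along $Y$. We shrink the open set as needed, and assume $\kappa\omega\ne0$.

**Step 1: proof of (a).** The integral curves of $Y$ are the solutions $p(\tau;s,\epsilon_1,\epsilon_2)$ of $p''=\mu$, with $\omega=p'$ and integration constants $\epsilon_i$. The functions $\phi_i=\partial p/\partial\epsilon_i$ are independent solutions of the variational equation. By (5), the velocity set of the quotient at $(s,\epsilon)$ is the union over $\tau$ of lines
$$\dot s=v(\tau),\qquad \phi_1(\tau)\dot\epsilon_1+\phi_2(\tau)\dot\epsilon_2=\phi_0(\tau).$$

From $p'=\omega$ and (4) we get $\alpha(v')=-\kappa\omega\ne0$. A line of the second ruling projects onto an arc of the curve $v(\tau)$. So this arc is straight, $v=v_0+\sigma w$, and $\dot\epsilon$ is affine in $\sigma$ along each line of the second ruling.

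Subtracting the equations for two such lines gives $\phi_1\ell_1(\sigma)+\phi_2\ell_2(\sigma)=0$, with affine functions $\ell_i$ that are not both zero. This proves (a).

**Step 2: a polynomial equation.** Define the scalars
$$x=\frac p\omega,\qquad y=\frac{\beta(w)}{\alpha(w)},\qquad \zeta=(2\kappa+1)y,\qquad h=\gamma+bx .$$
Then $\mu=bp-\kappa\omega y$, and
$$x'=1-bx^2+\kappa xy,\qquad y'=b-(\kappa+1)y^2 .\tag{11}$$
Differentiating $\sigma'\alpha(w)=-\kappa\omega$ gives $\sigma''/\sigma'=T$, where $T=h-\zeta$. Put
$$V=\kappa\omega y_p,\qquad W=\kappa\omega y_\omega-(\kappa+1)y,$$
so that $\mu_p=b-V$ and $\mu_\omega=-\zeta-W$.

Differentiate the second equation of (11) in $\omega$ and in $p$, using $[\partial_\omega,Y]=\partial_p+\mu_\omega\partial_\omega$ and $[\partial_p,Y]=\mu_p\partial_\omega$. The result is
$$W'=W^2+hW-V+R,\qquad V'=(T+W)V-b\big(W+(\kappa+1)y\big),\tag{12}$$
where $R=(\gamma+(\kappa+1)bx)y-(\kappa+1)b$.

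By (a), $\sigma$ and $\phi_1/\phi_2$ have the same Schwarzian derivative:
$$T'-\tfrac12T^2=-2\mu_p+(\mu_\omega)'-\tfrac12\mu_\omega^2 .$$
With (12) and $H=h+\zeta$, this becomes
$$3V=\tfrac32W^2+HW+S,\tag{13}$$
where $S=h'-\frac12h^2+h\zeta+2b+R$. Explicitly,
$$S=\big[(4\kappa+2)bx+(2\kappa+2)\gamma\big]y-\tfrac32b^2x^2+(b'-\gamma b)x+\gamma'-\tfrac12\gamma^2+(2-\kappa)b .$$
Eliminating $V$ gives
$$W'=\tfrac12W^2+\big(h-\tfrac13H\big)W+R-\tfrac13S.\tag{14}$$

Now differentiate (13) and substitute (12)–(14). The terms in $W^3$ and $W^2$ cancel, leaving
$$FW=G,\tag{15}$$
where
$$F=\tfrac13H^2-\zeta H-H'+2S-3R-3b,\qquad G=S'+H\big(R-\tfrac13S\big)-TS+3(\kappa+1)by .$$
By (11), $F$ and $G$ are polynomials in $(x,y)$ of degree at most two in $y$. Their coefficients of $y^2$ satisfy
$$F_2=\tfrac13(2\kappa+1)(1-\kappa),\qquad G_2|_{x=0}=\tfrac13(2\kappa^2+6\kappa+1)\gamma .$$

Differentiating (15) and using (14) yields
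$$FG'-GF'-\tfrac12G^2-\big(h-\tfrac13H\big)FG-\big(R-\tfrac13S\big)F^2=0 .\tag{16}$$
The left side is a polynomial in $(x,y)$, with coefficients analytic in $(s,\tau)$. The term $FG'-GF'$ contributes nothing to the coefficient of $x^0y^5$. That coefficient is therefore
$$\frac{2\kappa+1}3F_2\,G_2|_{x=0}-\frac{1-2\kappa}3\gamma F_2^2=\tfrac13(2\kappa+1)^2(1-\kappa)\kappa'\not\equiv0 .$$
So on a smaller open set, $y$ is an analytic function of $(s,\tau,x)$. It is algebraic over $\mathcal M(x)$, where $\mathcal M$ is the field of meromorphic functions of $(s,\tau)$.

If $b\equiv0$, then $x$ does not occur in (16). Thus $y$, and with it the direction of $w$, depends only on $(s,\tau)$. This direction is constant along $Y$, which proves (b).

**Step 3: proof of (c).** Let $b\not\equiv0$. We now have $V=\kappa y_x$ and $W=-\kappa xy_x-(\kappa+1)y$, and (11) reads
$$y_\tau+(1-bx^2+\kappa xy)y_x=b-(\kappa+1)y^2.\tag{17}$$
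Derivations extend uniquely to algebraic extensions. Hence (13), (15) and (17) hold for every Puiseux expansion of $y$ over the algebraic closure of $\mathcal M$. Below we use repeatedly that the exponents are rational numbers, while $\kappa$ is not constant.

Suppose a branch has a pole at a finite point $x_0$, with leading exponent $e<0$. Since $F\sim F_2y^2$, equation (15) shows that $W$ has no pole there. But $W\sim-\kappa x_0y_x$ if $x_0\ne0$, and $W\sim-(\kappa e+\kappa+1)y$ if $x_0=0$. So there are no finite poles.

Next consider a branch at $x=\infty$, with leading exponent $e$.

- If $y=0$ or $e<1$, nothing cancels the term $-\frac32b^2x^2$ in (13).
- If $e>1$, then (17) requires $\kappa e+\kappa+1=0$, which is impossible.
- Hence $e=1$, and (17) gives $y\sim cx$ with $c=b/(2\kappa+1)$.

If the next term had exponent $e_1\in(0,1)$, the coefficient of $x^{1+e_1}$ in (17) would give $3\kappa+2=(\kappa+1)e_1$. This is also impossible.

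Thus the algebraic function $y-cx$ has no poles, and so $y=cx+y_0(s,\tau)$. The coefficient of $x$ in (17) gives $c'=-(3\kappa+2)cy_0$. Setting $x=0$ in (13) gives (6). ∎

### C. Proof of Theorem 2

The notation of this subsection is independent of the preceding ones. We join the system to a trivial one by a path of one-step prolongations and reductions. We then show that a shortest path to a simpler system cannot pass through a more complicated one.

**1) Vector fields.** Fix a maximal filter of nonempty open subsets of the domain of flatness. Let $K$ consist of the smooth functions of finitely many jet variables defined on members of the filter, two being identified if they agree on a member. By maximality, each function is either zero or nowhere zero on some member. So $K$ is a field, and any finite set of identities in $K$ holds on a common open set.

Let $\mathcal V$ be the space of formal vector fields in the jet variables with coefficients in $K$. Put $Dv=[d/dt,v]$. Then $D$ is a derivation of the bracket, and $D(av)=\dot av+aDv$.

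Let $\mathcal N_j$ be the annihilator of $\mathbf x,\dots,\mathbf x^{(j)}$. All subspaces below contain some $\mathcal N_j$. In flat coordinates they therefore contain $\partial/\partial y_i^{(r)}$ for large $r$. Since $D\,\partial/\partial y_i^{(r+1)}=-\partial/\partial y_i^{(r)}$, we have
$$DG\subset G\ \Longrightarrow\ G=\mathcal V.\tag{18}$$
Write $G^+=G+DG$ and $G^-=\{v\in G:Dv\in G\}$. If $G$ is involutive, so is $G^-$.

**Lemma 7.** *If $G$ is involutive and $\dim G^+/G\le1$, then $G^+,G^{++},\dots$ are all involutive.*

*Proof.* We may assume $G\ne\mathcal V$. Then some flat coordinate field $e\in G$ has $De\notin G$. So $G=G^-+Ke$ and $G^+=G+K\,De$. We have $[De,e]=0$. For $v\in G^-$, we have $[De,v]=D[e,v]-[e,Dv]\in G^+$. Thus $G^+$ is involutive. Also $\dim G^{++}/G^+\le1$, so the argument repeats. ∎

**2) Lattices and heights.** The operator $D$ maps $\mathcal N_{j+1}$ bijectively onto $\mathcal N_j$. Hence $\mathcal N_0$ is a free left module, with basis $\partial_{u_1},\partial_{u_2}$, over the ring $\mathcal O=K[[D^{-1}]]$ of formal pseudodifferential operators. Put
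$$E=K((D^{-1}))\otimes_{\mathcal O}\mathcal N_0,\qquad \pi:E\to\mathcal V,\qquad \pi(D^j\otimes v)=D^jv .$$

A *lattice* is a free $\mathcal O$-submodule of $E$ of rank two. Define an integer $n(\Lambda)$ by $n(\mathcal N_0)=4$, and by $n(\Lambda_1)-n(\Lambda_2)=\dim\Lambda_2/\Lambda_1$ for $\Lambda_1\subset\Lambda_2$. Then
$$n(D\Lambda)=n(\Lambda)-2,\qquad \operatorname{codim}\pi\Lambda\ge n(\Lambda).$$

The *class* of $\Lambda$ is $\{D^i\Lambda:i\in\mathbb Z\}$. With $G_i=\pi D^i\Lambda$, consider the condition
$$(\mathrm H_s)\qquad [G_i,G_j]\subset G_{\max(i,j)}\quad\text{whenever } i+j\le s .$$
It suffices to check this for $|i-j|\le1$, by induction using $[Dv,w]=D[v,w]-[v,Dw]$. The *height* of the class is the infimum of $n(\Lambda)-s$ over all $s$ for which $(\mathrm H_s)$ holds.

Under $(\mathrm H_0)$, the formula $\mathrm{II}(v,w)=[Dv,w]\bmod G_1$ defines a symmetric bilinear form on $\Lambda/D^{-1}\Lambda$. It vanishes exactly when $(\mathrm H_1)$ holds. For the lattice of a system, it is the second fundamental form of the velocity sets. So the class of $\mathcal N_0$ has height $4$.

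For large $j$, the annihilator of $\mathbf y,\dots,\mathbf y^{(j)}$ is a lattice inside $\mathcal N_0$. All its spaces $G_i$ are involutive, so its class has height $-\infty$.

Since $\mathcal O$ is a noncommutative discrete valuation ring, the classes are the vertices of a tree [19, Ch. II, §1]. Two classes are adjacent if they contain lattices, one of codimension one in the other. By the elementary divisor theorem, the path between two classes consists of classes of lattices
$$\Lambda(a,b)=\mathcal OD^a\xi+\mathcal OD^b\eta,$$
for a suitable basis $\xi,\eta$, with $a-b$ running through an interval. Write $\xi^a=\pi D^a\xi$, $\eta^b=\pi D^b\eta$ and $\langle a,b\rangle=\pi\Lambda(a,b)$.

Choose a class of height at most $3$ that is closest to the class of $\mathcal N_0$. Let $c_0,\dots,c_m$ be the path to it, and let $h\ge4$ be the largest height on this path.

Suppose $\Lambda(a,b)$ lies in a class $c_i$ with $i<m$ and has $n=h$. The next class is that of $\Lambda(a+1,b)$, and the definition of its height gives
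$$\mathrm{II}(\xi^a,\xi^a)=0,\quad\text{and also }\ \mathrm{II}(\xi^a,\eta^b)=0\ \text{ if the next class has height}<h.\tag{19}$$
The same holds for the preceding class, with $\xi$ and $\eta$ exchanged.

**Lemma 8.** $h=4$.

*Proof.* Suppose $h\ge5$, and take a maximal run of consecutive classes of height $h$. It lies in the interior of the path. Neither end of the run contains a lattice with $n=h$, since (19) would give $\mathrm{II}=0$ there.

After multiplying $\xi,\eta$ by powers of $D$, we therefore have lattices $M_t=\Lambda(t,-t)$ with $n=h$, for $0\le t\le l$ and some $l\ge1$. The classes of $M_0$ and $M_l$ have height less than $h$, and all classes between them have height $h$. In particular each $\langle t,-t\rangle$ is involutive, and $M_0,M_l$ satisfy $(\mathrm H_1)$.

Put $Z_t=[\xi^t,\eta^{1-t}]$ for $1\le t\le l$. The space $\langle t,1-t\rangle=\pi M_{t-1}+\pi M_t$ is not involutive, because its class has height $h$. Hence it does not contain $Z_t$. Using $(\mathrm H_1)$ at both ends, we get nonzero $c,\tilde c\in K$ with
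$$Z_1\equiv c\,\eta^1\bmod\langle1,0\rangle,\qquad Z_l\equiv\tilde c\,\xi^{l+1}\bmod\langle l,1-l\rangle .\tag{20}$$
Also, for $1\le t<l$,
$$Z_t+Z_{t+1}=D[\xi^t,\eta^{-t}]\in\langle t+1,1-t\rangle.\tag{21}$$

*Step 1: $[\xi^1,\eta^1]\in\langle2,1\rangle$.* If $l=1$, then (20) gives $\langle1,1\rangle=\langle2,0\rangle$. The field $\xi^1$ preserves this space, by $(\mathrm H_1)$ for $M_1$.

If $l\ge2$, then $Z_2\equiv-c\eta^1\bmod\langle2,0\rangle$ by (21). So $\eta^{-1}$ preserves $\langle2,1\rangle$. Consider the Jacobi identity
$$[[\xi^2,\xi^1],\eta^{-1}]=[Z_2,\xi^1]+[\xi^2,[\xi^1,\eta^{-1}]].$$
The left side lies in $\langle2,1\rangle$. So does the last term, because $[\xi^1,\eta^{-1}]\in\langle2,-2\rangle+K\eta^{-1}$. The remaining term equals $c[\xi^1,\eta^1]$ modulo $\langle2,1\rangle$.

*Step 2: $l\ge h-1$.* Let $\mathcal E=D\langle l,0\rangle=\langle l+1,1\rangle$. By (21), $Z_t\equiv(-1)^{t-1}Z_1\bmod\langle l,0\rangle$. With (20), this gives
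$$\mathcal E=\langle l,0\rangle+KZ_1=\langle l,1\rangle .$$
Put $U_t=[\xi^t,\eta^{2-t}]$, so that $DZ_t=U_t+U_{t+1}$. The alternating sum over $t$ gives
$$l\,DZ_1\equiv U_1\pm U_{l+1}\pmod{\mathcal E}.$$
By Step 1, $U_1\in\mathcal E$. The same step at the other end of the run gives $U_{l+1}\in\mathcal E$. So $\mathcal E$ is $D$-invariant, and $\mathcal E=\mathcal V$ by (18). Hence $0\ge n(\Lambda(l,1))=h-l-1$.

*Step 3: brackets at $M_0$.* Put $G_i=\langle i,i\rangle$. The class of $M_0$ precedes $c_m$, so its height is $h-s\ge4$ for some $s\ge1$. Thus $(\mathrm H_s)$ holds and $(\mathrm H_{s+1})$ fails.

Put $d=\lfloor s/2\rfloor$. Step 2 gives $d+2\le l$. Lemma 7 gives $\dim G_{i+1}/G_i=2$ for $i\le d$, since otherwise the height would be $-\infty$.

Start from (20) and from $[\xi^1,\eta^{-1}]\in\langle1,-1\rangle$. Induction with $[\xi^{a+1},\eta^b]=D[\xi^a,\eta^b]-[\xi^a,\eta^{b+1}]$ gives
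$$[\xi^a,\eta^0]\equiv c\,\eta^a\bmod\langle a,a-1\rangle\qquad(1\le a\le s),\tag{22}$$
$$[\xi^a,\eta^{-1}]\equiv-(a-1)c\,\eta^{a-1}\bmod\langle a,a-2\rangle\qquad(1\le a\le s+1).\tag{23}$$

Suppose $s=2d$. Then $d\ge1$, and $\eta^0$ preserves $G_{d+1}$. The form $\mathrm{II}$ of $\Lambda(d,d)$ satisfies $\mathrm{II}(\xi^d,\xi^d)=0$, because $\pi M_{d+1}$ is involutive. Bracketing this relation with $\eta^0$ and using (22) gives $2c\,\mathrm{II}(\xi^d,\eta^d)=0$. Bracketing again gives $c\,\mathrm{II}(\eta^d,\eta^d)=0$. So $(\mathrm H_{s+1})$ holds, a contradiction.

Therefore $s=2d+1$. Write $A_i=G_{d+i}$, $\bar\xi=\xi^{d+1}$, $\bar\eta=\eta^{d+1}$ and $\Gamma=[\bar\xi,\bar\eta]$. Then $[A_i,A_j]\subset A_{\max(i,j)}$ for $i+j\le1$, and $\Gamma\notin A_1$.

*Step 4: $[A_1,A_2]\subset A_2$.* Since $\pi M_{d+2}$ is involutive, $[\xi^{d+2},\xi^a]\in A_2$ for $a\le d+1$. Bracket the relation for $a=d+1$ with $\eta^{-1}$, which preserves $A_2$. Using (23) and $[\xi^{d+2},\eta^d]\equiv-\Gamma\bmod A_2$, we obtain
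$$(d+1)c\,\Gamma+dc\,\Gamma\in A_2 .$$
So $\Gamma\in A_2$. Consequently $[A_1,A_1]$ and $[A_0,A_2]$ lie in $A_2$.

On the plane $A_1/A_0$, define the bilinear map $B(v,w)=[Dv,w]\bmod A_2$ and the linear map $T(w)=[\Gamma,w]\bmod A_2$. We know that $B(\bar\xi,\bar\xi)=0$. For $e\in A_0$, the Jacobi identity gives
$$[e,B(v,w)]\equiv B([e,v],w)+B(v,[e,w])-[[De,v],w]\pmod{A_2}.\tag{24}$$
Put $S=B(\bar\xi,\bar\eta)+B(\bar\eta,\bar\xi)$, and take $v=w=\bar\xi$ in (24).

- If $d\ge1$, the choice $e=\eta^0$ gives $S=0$, by (22) and because $De\in A_0$. The choice $e=\eta^d$ then gives $T(\bar\xi)=0$.
- If $d=0$, Step 1 gives $\Gamma\in K\xi^2+A_1$, so $T(\bar\xi)=0$. The choice $e=\eta^0$ then gives $S=0$.

The Jacobi identity also gives $[\eta^0,\Gamma]\in K\Gamma+A_1$. So bracketing $T(\bar\xi)=0$ with $\eta^0$ yields $T(\bar\eta)=0$. Thus $T=0$, and the last term of (24) always vanishes. Bracketing $S=0$ with $\eta^0$ now yields $B(\bar\eta,\bar\eta)=0$, so $B$ is alternating.

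Write $\Gamma=Dg$ with $g\in A_1\setminus A_0$. Then $B(g,\cdot)=T=0$. An alternating map on a plane with a nonzero kernel vanishes, so $B=0$.

*Step 5: a closer class.* Put $\mathcal C=A_1+K\Gamma$. By Step 4, $D\mathcal C\subset A_2$ and $[\mathcal C,A_2]\subset A_2$. Since $\mathcal C$ has codimension at most one in $A_2$, the space $A_2$ is involutive.

The codimension of $A_2$ is at least $h-s-3\ge1$, so $A_2$ is not $D$-invariant by (18). Hence $\mathcal C=A_2^-$. In particular, $\mathcal C$ is involutive and has codimension one in $A_2$. It follows that $\dim A_2/A_1=2$, and that $\pi$ is injective on $\Lambda(d+2,d+2)$.

Let $\tilde\Lambda$ be the lattice between $\Lambda(d+1,d+1)$ and $\Lambda(d+2,d+2)$ with image $\mathcal C$. Every space $\pi D^i\tilde\Lambda$ is involutive:

- For $i\ge0$, this follows from Lemma 7.
- For $i=-1$, the space is $A_0+Kg=\{v\in A_1:Dv\in\mathcal C\}$. It is preserved by each $e\in A_0$, because $D[e,g]=[De,g]+[e,\Gamma]\in\mathcal C$.
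- For $i<-1$, the space is obtained from the previous one by the operation $G\mapsto G^-$.

So the class of $\tilde\Lambda$ has height $-\infty$. It is adjacent to the class of $M_0$, which lies at least two steps before $c_m$. This contradicts the choice of $c_m$. ∎

**3) End of the proof.** Normalize the basis so that $\Lambda(0,0)=\mathcal N_0$ and $c_i$ is the class of $\Lambda(i,0)$. By Lemma 8 and (19), $\xi^0$ is a null direction of $\mathrm{II}$, so it is tangent to one of the rulings. The form $\mathrm{II}$ of a hyperbolic paraboloid is nondegenerate. Hence $\langle1,0\rangle$ is not involutive, and $m\ge2$.

For this ruling, $\langle0,-1\rangle$ is the annihilator of $(\mathbf x,\omega)$, and $\langle1,0\rangle/\langle0,-1\rangle$ is the input plane of $\Sigma_\omega$. The space $\langle1,-1\rangle$ determines a line in this plane other than $K\partial_\omega$. Write a generator as $Y=Y_0+\mu\partial_\omega$, with $Y_0$ a fixed input field and $\mu\in K$.

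Since $c_2$ has height at most $4$, the space $\langle1,-1\rangle$ is involutive. Thus $\mu$ depends only on $(\mathbf x,\omega)$, and $\langle1,-1\rangle$ is locally the annihilator of the first integrals $\tilde{\mathbf x}$ of $Y$. The velocity sets of the quotient are surfaces. Otherwise $\langle2,0\rangle=\langle1,0\rangle$, and this space would be involutive by Lemma 7.

If $m=2$, the second fundamental form of these surfaces vanishes. They are then pieces of planes, hence doubly ruled.

If $m\ge3$, the class $c_3$ has height at most $4$. So $\langle1,-2\rangle$ is involutive. By the Frobenius theorem, it is the annihilator of $\tilde{\mathbf x}$ and of one more function $\varrho(\tilde{\mathbf x},\dot{\tilde{\mathbf x}})$. Write the quotient as $\dot{\tilde{\mathbf x}}=\tilde f(\tilde{\mathbf x},\varrho,\sigma)$.

The same height bound gives $[\langle2,-1\rangle,\langle1,-2\rangle]\subset\langle2,-1\rangle$. This says that $\tilde f_{\sigma\sigma}$ is parallel to $\tilde f_\sigma$. So the curves $\varrho=\text{const}$ in each velocity set are straight. They are tangent to $\xi^1$, whereas the first ruling is tangent to $\eta^{-1}$. The quotient is therefore doubly ruled. ∎
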